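# Partial symmetric regularized ADMM for non-convex split feasibility problems with almost all data: the critical dimension is three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theory for the non-convex split feasibility problem $x\in C$, $Ax-b\in Q$ relies on the Kurdyka–Łojasiewicz property or on transversality. We determine in which dimensions data in general position can replace these hypotheses. Let $C\subseteq\mathbb R^n$ be closed and convex, let $Q\subseteq\mathbb R^m$ be closed, and let $m\le n$. Consider the partial symmetric regularized ADMM with admissible step sizes and a large penalty. If the outer Minkowski dimension of $Q$ is less than three, then for almost every $(A,b)$ every bounded sequence $(Ax^k,y^k,\lambda^k)$ has finite length. This covers all closed sets $Q$ when $m\le2$. The number three is sharp: we construct a compact $Q\subset\mathbb R^3$ for which ADMM with the classical step sizes has a bounded non-convergent sequence for almost all data in an open set. We also obtain iteration bounds whose exponents depend only on the dimension of $Q$. For the CQ algorithm with two arbitrary closed sets in $\mathbb R^n$ and step size below $1/\|A\|^2$, bounded sequences are guaranteed to converge for almost all data exactly when $n\le2$.

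**Keywords:** non-convex split feasibility problems; alternating direction method of multipliers; generic convergence; Minkowski dimension; KL property

**Mathematics Subject Classification:** 47J25, 49J52, 65K10, 90C26

## 1. Introduction

Let $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be non-empty closed sets, with $m\le n$. The split feasibility problem (SFP) [1], in affine form, is

$$\text{find } x\in C \text{ such that } Ax-b\in Q. \tag{1.1}$$

For convex sets, the standard method is Byrne's CQ algorithm [2]. For convex $C$ and non-convex $Q$, Gibali et al. [3] applied the alternating direction method of multipliers (ADMM) to the model

$$\min\ d_C^2(x)+\delta_Q(y)\quad\text{s.t.}\quad Ax-b=y. \tag{1.2}$$

Zhao et al. [4] introduced a second multiplier update, as in symmetric ADMM [5], together with a proximal term in the non-convex block. They called the method the partial symmetric regularized ADMM (PSRADMM). They assume semi-algebraic sets, derive convergence from the Kurdyka–Łojasiewicz (KL) property, and express the rate through an undetermined KL exponent.

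The KL property also underlies the general theory of non-convex splitting [6–8]. Without it, one usually learns only that cluster points are critical; see [9] for a recent result of this kind. Results specific to feasibility problems assume transversality or related angle conditions [10, 11]. Some hypothesis is needed: Bauschke and Noll [12] constructed two planar sets for which alternating projections have a whole circle of cluster points.

That example is finely tuned, whereas the matrix in the sparse recovery experiments of [4] is random. This raises a basic question: *can non-convergence survive a perturbation of the data?* For semi-algebraic sets, Drusvyatskiy, Ioffe and Lewis proved generic transversality [11] and generic nondegeneracy of critical points [13]. Their proofs use semi-algebraic Sard theorems, which are unavailable for general closed sets.

The difficulty lies at the solutions. A perturbation of $(A,b)$ gives another SFP, whose solutions are typically non-isolated minimizers of (1.2) with zero multiplier. A sequence that approaches them meets the geometry of $Q$ at every scale.

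We show that the answer depends on a dimension. Let $\dim Q$ be the outer Minkowski dimension of Definition 2. The statements on PSRADMM below concern $(Ax^k,y^k,\lambda^k)$, with $C$ convex and under Assumption 1.

- For almost every $(A,b)$, every bounded sequence converges if $\dim Q<3$ (Theorem 2). No regularity of $Q$ is assumed, and $m$ is arbitrary. The exceptional null set is independent of the parameters, the initial point and the choice of minimizers.
- There is a compact $Q\subset\mathbb R^3$ for which convergence fails, with the classical step sizes, for almost all data in an open set (Theorem 5). Hence generic convergence for all closed $Q$ holds exactly when $m\le2$.
- For almost every $(A,b)$, a bounded sequence has $O(\varepsilon^{-t})$ steps longer than $\varepsilon$, for every $t>2(d-1)/(d+1)$, where $d=\max\{1,\dim Q\}$ (Theorem 4). Sufficient decrease alone gives $t=2$.
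- For the CQ algorithm with step size below $1/\|A\|^2$, both sets may be non-convex. Bounded sequences converge for almost all data if $\dim C+\dim Q<m+2$, and also for any two closed sets in the plane (Theorem 3).

We use descent conditions adapted from [6], a Lyapunov argument of the kind in [7, 8], and Minty's parametrization of monotone graphs [14]. Counting nearly critical configurations follows the spirit of Yomdin's quantitative Sard theorem [15]. Dimension thresholds for statements of Sard type go back to Whitney [16]; see Fu [17] for distance functions. To our knowledge, the threshold for convergence and the construction showing its sharpness are new.

Section 2 collects the tools. Section 3 proves convergence, and Section 4 gives the quantitative bounds. Section 5 constructs the counterexample.

## 2. Preliminaries

Norms are Euclidean, and $\|y\|_G^2=y^TGy$. For a non-empty closed set $X$, we write $d_X$, $P_X$ and $\delta_X$ for its distance function, projection and indicator function. "Almost every" refers to Lebesgue measure. A *dyadic scale* is an integer power of 2. The symbol $\lesssim$ denotes an inequality up to a constant factor.

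**Definition 1.** For $x\in X\subseteq\mathbb R^N$ and $\rho>0$, let
$$N_X^\rho(x)=\{v:\langle v,x'-x\rangle\le\tfrac\rho2\|x'-x\|^2\ \text{ for all }x'\in X\}.$$
Equivalently, $v\in N^\rho_X(x)$ if and only if $x\in P_X(x+v/\rho)$. These sets increase with $\rho$.

**Definition 2.** The *outer Minkowski dimension* $\dim X$ of a closed set $X\subseteq\mathbb R^N$ is the infimum of all $d\ge0$ such that, for every $R$,
$$\operatorname{vol}\{w:\|w\|\le R,\ 0<d_X(w)\le\delta\}=O(\delta^{N-d})\qquad(\delta\downarrow0).$$

**Remark 1.** Always $\dim X\le N$. If every bounded part of the boundary of $X$ has upper box dimension at most $d$, then $\dim X\le d$. If $X$ is convex, Steiner's formula gives $\dim X\le N-1$.

For an integer $R\ge1$ and $0<\delta\le2R$, put
$$\mathcal G_X(\delta)=\{(x,v):x\in X,\ \|x\|\le R,\ v\in N_X^R(x),\ \delta/(4R)\le\|v\|\le2R\delta\},$$
$$\mu_X(\delta)=\operatorname{vol}\{w:\|w\|\le4R,\ \delta/(16R^2)\le d_X(w)\le2\delta\}.$$
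The shells defining $\mu_X$ have bounded overlap as $\delta$ runs over the dyadic scales. Hence

$$\sum_{\delta\text{ dyadic}}\mu_X(\delta)<\infty,\qquad \mu_X(\delta)=O(\delta^{N-d})\ \text{ for every }d>\dim X. \tag{2.1}$$

**Lemma 1.** For $0<\varepsilon\le\delta\le2R$, the set $\mathcal G_X(\delta)$ contains an $\varepsilon$-net of cardinality $\lesssim\varepsilon^{-N}\mu_X(\delta)$. The constant depends only on $R$ and $N$.

*Proof.* To a pair $(x,v)\in\mathcal G_X(\delta)$ assign $w=x+v/(2R)$. Then $\|w\|\le3R$ and $d_X(w)=\|v\|/(2R)\in[\delta/(8R^2),\delta]$. For two pairs, Definition 1 gives $\langle v-v',x-x'\rangle\ge-R\|x-x'\|^2$. Expanding $\|w-w'\|^2$, we obtain $\|v-v'\|\le2R\|w-w'\|$, and then $\|x-x'\|\le2\|w-w'\|$.

Thus the points $w$ assigned to an $\varepsilon$-separated subset are $\varepsilon/(4R)$-separated. The balls of radius $\varepsilon/(16R^2)$ about them are disjoint and lie in the shell defining $\mu_X(\delta)$. A maximal $\varepsilon$-separated subset is therefore the required net. $\square$

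Both algorithms will be analyzed through the problem of minimizing $\|S\xi+a-z\|^2$ over $(\xi,z)\in X\times Z$. Here $X\subseteq\mathbb R^N$ and $Z\subseteq\mathbb R^M$ are closed, $M\le N$, $S\in\mathbb R^{M\times N}$ and $a\in\mathbb R^M$.

**Definition 3.** A *descent sequence* for $(S,a)$, with constant $R$, consists of

- points $(\xi^k,z^k)\in X\times Z$ with $\|\xi^k\|,\|z^k\|\le R$,
- normals $v^k\in N_X^R(\xi^k)$ and $u^k\in N_Z^R(z^k)$,
- numbers $e_k\ge0$ and $E_k$, with $E_0\le R^2$,

such that, with $r^k=S\xi^k+a-z^k$, the following hold for all $k\ge1$:

(D1) $E_{k-1}-E_k\ge e_k^2/R$;

(D2) $\|r^k\|^2\le E_k\le\|r^k\|^2+Re_k^2$;

(D3) $\|v^k+S^Tr^k\|+\|u^k-r^k\|\le Re_k$.

The constant $R$ can always be increased.

## 3. Non-convex split feasibility problems

Write $w^k=Ax^k-b$ and $\omega^k=(w^k,y^k,\lambda^k)$.

**Algorithm 1** (PSRADMM [4]). Given $x^0,y^0,\lambda^0$, a penalty $\beta>0$, step sizes $\gamma,s$ and a symmetric matrix $G\succeq0$, iterate
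$$
\begin{cases}
y^{k+1}\in\arg\min_{y\in Q}\{-\langle\lambda^k,w^k-y\rangle+\frac\beta2\|w^k-y\|^2+\frac12\|y-y^k\|_G^2\},\\
\lambda^{k+\frac12}=\lambda^k-\gamma\beta(w^k-y^{k+1}),\\
x^{k+1}\in\arg\min_x\{d_C^2(x)-\langle\lambda^{k+\frac12},Ax-b-y^{k+1}\rangle+\frac\beta2\|Ax-b-y^{k+1}\|^2\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(w^{k+1}-y^{k+1}).
\end{cases}
$$

The iteration uses $x^k$ only through $w^k$. When $m<n$, the $x$-subproblem may have many solutions, so we state convergence for $\omega^k$. When $m=n$ and $A$ is invertible, this includes convergence of $x^k$.

**Assumption 1.**

(1) $C$ is closed and convex, $A$ has full row rank, and the $x$-subproblems have solutions.

(2) For some $\chi\ge1$, we have $G\succeq(\chi-1)\beta I$ and
$$\Big|1-\gamma-s+\frac{\gamma s}{\chi}\Big|+\frac{|\gamma s|}{\chi}<1.$$

(3) $\beta\ge\beta_0L$, where $L=2/\lambda_{\min}(AA^T)$ and $\beta_0=\beta_0(\gamma,s,\chi)\ge2$ is the constant chosen in the proof of Lemma 2.

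**Remark 2.** With $\chi=1$, condition (2) allows all $(\gamma,s)\in(0,1)^2$, and also $\gamma=0$ with $0<s<2$. With $\chi$ large, it allows any pair with $0<\gamma+s<2$. The $x$-subproblems are solvable if $C$ is compact or polyhedral, or if $m=n$. These conditions differ from those of [4], and we use no result from that paper.

Factor $A=S^{-1}U$, where $S$ is invertible and $UU^T=I$. Put $a=Sb$, and let $K$ be the closure of $UC$. Then

$$f(w):=\inf\{d_C^2(x):Ax-b=w\}=d_K^2(Sw+a). \tag{3.1}$$

The gradient $\nabla f(w)=2S^T(I-P_K)(Sw+a)$ is $L$-Lipschitz. The $x$-step minimizes its objective over $w=Ax-b$, with $f(w)$ in place of $d_C^2(x)$. In particular, $f(w^k)=d_C^2(x^k)$ for $k\ge1$.

**Lemma 2.** Suppose that Assumption 1 holds and $\{y^k\}$ is bounded. There is $c>0$ such that, after a shift of the index, the points $(y^k,P_K(Sy^k+a))\in Q\times K$ form a descent sequence for $(S,a)$, with
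$$E_k=f(y^k)+\frac{c\beta}2\|w^k-y^k\|^2,\qquad e_{k+1}^2=\|w^k-y^k\|^2+\|y^{k+1}-y^k\|^2.$$
Moreover, $\|\omega^{k+1}-\omega^k\|\lesssim e_{k+1}$ for $k\ge1$.

*Proof.* Let $k\ge1$, $q^k=w^k-y^k$ and $\Delta=y^{k+1}-y^k$. The optimality condition of the $x$-step gives

$$\lambda^k=\nabla f(w^k)+(1-s)\beta q^k, \tag{3.2}$$
$$q^{k+1}=(1-\gamma-s)q^k+\gamma\Delta-\beta^{-1}\big(\nabla f(w^{k+1})-\nabla f(w^k)\big). \tag{3.3}$$

Since $w^{k+1}-w^k=\Delta+q^{k+1}-q^k$ and $L/\beta\le1/2$, we get $\|q^{k+1}\|\lesssim e_{k+1}$. The last term of (3.3) therefore has norm $\lesssim(L/\beta)e_{k+1}$, with a constant depending only on $\gamma$ and $s$. This proves (D2) and the bound on $\|\omega^{k+1}-\omega^k\|$.

Put $\tilde\Delta=\Delta-sq^k/\chi$ and $\mu=1-\gamma-s+\gamma s/\chi$. Comparing $y^{k+1}$ with $y^k\in Q$ in the $y$-step, and using (3.2), we find
$$\langle\nabla f(w^k),\Delta\rangle\le s\beta\langle q^k,\Delta\rangle-\frac{\chi\beta}2\|\Delta\|^2=\frac\beta2\Big(\frac{s^2}\chi\|q^k\|^2-\chi\|\tilde\Delta\|^2\Big).$$
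Also $f(y^{k+1})-f(y^k)\le\langle\nabla f(w^k),\Delta\rangle+Le_{k+1}^2$. The first two terms on the right of (3.3) sum to $\mu q^k+\gamma\tilde\Delta$, and
$$\|\mu q^k+\gamma\tilde\Delta\|^2\le|\mu|\,\|q^k\|^2+\frac{\gamma^2}{1-|\mu|}\|\tilde\Delta\|^2.$$
Consequently,
$$\frac2\beta(E_k-E_{k+1})\ge\Big(c(1-|\mu|)-\frac{s^2}\chi\Big)\|q^k\|^2+\Big(\chi-\frac{c\gamma^2}{1-|\mu|}\Big)\|\tilde\Delta\|^2-c'\frac L\beta e_{k+1}^2,$$
where $c'$ depends only on $\gamma,s,\chi,c$. By Assumption 1(2), $|\gamma s|<\chi(1-|\mu|)$, so we can choose $c$ to make both brackets positive. The first two terms then dominate a positive multiple of $e_{k+1}^2$. Choosing $\beta_0$ large gives (D1).

Finally, $y^{k+1}$ minimizes over $Q$ a quadratic with Hessian $\beta I+G$. Hence

$$2v^{k+1}:=-\nabla f(w^k)+s\beta q^k-(\beta I+G)\Delta\in N_Q^{\beta+\|G\|}(y^{k+1}). \tag{3.4}$$

Take $u^{k+1}=r^{k+1}=(I-P_K)(Sy^{k+1}+a)$, which is normal to the convex set $K$. Since $2S^Tr^{k+1}=\nabla f(y^{k+1})$, condition (D3) follows. $\square$

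The next lemma is the main estimate. It counts the iterations that have a prescribed residual and a prescribed step size, for all descent sequences at once. Let
$$\mathcal P_R=\{(S,a):\|S\|\le R,\ \|a\|\le R,\ \|S^Tr\|\ge\|r\|/R\text{ for all }r\}.$$
Call an index $k\ge1$ *slow* if $\|r^k\|>2R^2e_k$, and *fast* otherwise. Put
$$I_{\delta,\varepsilon}=\{k\text{ slow}:\ \delta/2<\|r^k\|\le\delta,\ \ \varepsilon/2<e_k\le\varepsilon\}.$$
Every slow index with $e_k>0$ belongs to one of these sets, with dyadic scales $\varepsilon\le\delta\le2R$.

**Lemma 3.** For dyadic scales $\varepsilon\le\delta\le2R$, there is a Borel function $\mathcal N_{\delta,\varepsilon}\ge0$ on $\mathcal P_R$ such that

$$\int_{\mathcal P_R}\mathcal N_{\delta,\varepsilon}\lesssim n_\delta:=\delta^{-N}\mu_X(\delta)\mu_Z(\delta), \tag{3.5}$$

and every descent sequence with constant $R$ for $(S,a)\in\mathcal P_R$ satisfies

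$$\#I_{\delta,\varepsilon}\lesssim\min\{\mathcal N_{\delta,\varepsilon}(S,a),\ \delta^2/\varepsilon^2\}. \tag{3.6}$$

The constants depend only on $R,M,N$.

*Proof.* Fix $\varepsilon$-nets of $\mathcal G_X(\delta)$ and $\mathcal G_Z(\delta)$ as in Lemma 1. Call a pair of net points $(\xi,v),(z,u)$ *active* for $(S,a)$ if
$$\|S\xi+a-z-u\|\le4R^2\varepsilon,\qquad\|S^Tu+v\|\le4R^2\varepsilon.$$
Let $\mathcal N_{\delta,\varepsilon}(S,a)$ be the number of active pairs.

Fix a pair, and take orthonormal coordinates in $\mathbb R^M$ whose first axis is along $u$. As $\|u\|\ge\delta/(4R)$, the second inequality confines the first row of $S$ to a ball of radius $\lesssim\varepsilon/\delta$. Given $S$, the first inequality confines $a$ to a ball of radius $\lesssim\varepsilon$. So the pair is active on a subset of $\mathcal P_R$ of measure $\lesssim(\varepsilon/\delta)^N\varepsilon^M$. There are $\lesssim\varepsilon^{-N-M}\mu_X(\delta)\mu_Z(\delta)$ pairs, and (3.5) follows.

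Now let $k\in I_{\delta,\varepsilon}$. Since $k$ is slow, (D3) shows that $(\xi^k,v^k)\in\mathcal G_X(\delta)$ and $(z^k,u^k)\in\mathcal G_Z(\delta)$. Assign to $k$ a pair of net points within distance $\varepsilon$ of these. By (D3) again, this pair is active.

Suppose that $k<l$ in $I_{\delta,\varepsilon}$ receive the same pair. Then $h=(\xi^l-\xi^k,z^l-z^k)$ has norm at most $4\varepsilon$. Convexity of the squared norm, (D3) and Definition 1 give
$$\|r^k\|^2-\|r^l\|^2\le-2\langle(S^Tr^k,-r^k),h\rangle\le2\langle(v^k,u^k),h\rangle+2R\varepsilon\|h\|\lesssim\varepsilon^2.$$
By (D2), $E_k-E_l\lesssim\varepsilon^2$. On the other hand, each index in $I_{\delta,\varepsilon}$ lowers $E$ by at least $\varepsilon^2/(4R)$. So each active pair is assigned to a bounded number of indices, which is the first bound in (3.6).

The second bound follows from the same decrease, because $0\le E_k\lesssim\delta^2$ on $I_{\delta,\varepsilon}$. $\square$

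**Lemma 4.** Let $D\ge\max\{0,\dim X+\dim Z-M\}$. For almost every $(S,a)$, every descent sequence has the following properties.

(1) If $\lim E_k>0$, then $\sum e_k<\infty$.

(2) If $0<t<2$ and $0<\alpha<t-D(1-t/2)$, then $\sum_{l>k}e_l^t\lesssim E_k^{\alpha/2}$, with a constant independent of $k$.

(3) If $M=N=2$, then $\sum e_k<\infty$.

*Proof.* Almost every $(S,a)$ lies in $\mathcal P_R$ for all large $R$. The numbers $e_k$ and $E_k$ are bounded, so (2) for real exponents follows from (2) for a slightly smaller rational $t$ and a slightly larger rational $\alpha$. It therefore suffices to fix $R,t,\alpha$ and work on $\mathcal P_R$.

At a fast index $l$, (D2) and (D1) give $E_l\lesssim e_l^2\lesssim E_{l-1}-E_l$. Thus $E_l\le\theta E_{l-1}$ for a fixed $\theta<1$. Since $e_l^2\le RE_{l-1}$, a geometric series gives

$$\sum_{l>k,\ l\text{ fast}}e_l^t\lesssim E_k^{t/2}. \tag{3.7}$$

By Lemma 3, the slow indices with $\delta/2<\|r^l\|\le\delta$ contribute to $\sum e_l^t$ at most a constant times
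$$F_\delta(S,a)=\sum_{\varepsilon\le\delta}\varepsilon^t\min\{\mathcal N_{\delta,\varepsilon}(S,a),\delta^2/\varepsilon^2\},$$
where the sum is over dyadic scales. This function does not depend on the sequence. If $n_\delta=0$, it vanishes almost everywhere. Otherwise, integrate and split the sum at $\varepsilon=\delta/\sqrt{n_\delta}$. Both parts are geometric series, and we obtain

$$\int_{\mathcal P_R}F_\delta\lesssim\sum_\varepsilon\varepsilon^t\min\{n_\delta,\delta^2/\varepsilon^2\}\lesssim\delta^tn_\delta^{1-t/2}. \tag{3.8}$$

(1) Take $t=1$. By (3.8), all the $F_\delta$ are finite almost everywhere. Since $e_k\to0$, we have $\|r^k\|^2\to\lim E_k>0$, so only finitely many scales $\delta$ occur. Now add (3.7).

(2) Choose $D'>D$ with $\alpha<t-D'(1-t/2)$. By (2.1), $n_\delta=O(\delta^{-D'})$. Hence $\sum_\delta\delta^{-\alpha}F_\delta$ is integrable, and so it is finite almost everywhere. Slow indices $l>k$ involve only scales $\delta\le2\sqrt{E_k}$, so their contribution is $\lesssim E_k^{\alpha/2}$. Add (3.7), noting that $\alpha<t$.

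(3) Take $t=1$. The right side of (3.8) is now $\sqrt{\mu_X(\delta)\mu_Z(\delta)}\le\mu_X(\delta)+\mu_Z(\delta)$. This is summable by (2.1), so $\sum_\delta F_\delta<\infty$ almost everywhere. Add (3.7). $\square$

From now on, $d=\max\{1,\dim Q\}$.

**Theorem 1** (Global convergence). Let $C$ be closed and convex, and let $Q$ be closed. There is a null set $\mathcal Z$ of data $(A,b)$, depending only on $C$ and $Q$, with the following property. Suppose that $(A,b)\notin\mathcal Z$, Assumption 1 holds, and $\{y^k\}$ is bounded. Then the quantities in Lemma 2 satisfy Lemma 4(1) and (2) with $D=d-1$. In particular, at least one of the following holds:

(1) $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$;

(2) $d_C(x^k)\to0$ and $Ax^k-b-y^k\to0$.

*Proof.* For $H\in\mathbb R^{m\times(n-m)}$, put $U_H=(I+HH^T)^{-1/2}[\,I\ \ H\,]$, and let $K_H$ be the closure of $U_HC$. For invertible $S$, the map
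$$(S,a,H)\mapsto(A,b)=(S^{-1}U_H,\,S^{-1}a)$$
is a diffeomorphism onto the data whose first $m$ columns are independent. These data have full measure.

Consider the triples $(S,a,H)$ that admit a descent sequence in $Q\times K_H$ violating Lemma 4(1) or (2), with $D=d-1$. Since $K_H$ is convex, $\dim Q+\dim K_H-m\le d-1$. So for each fixed $H$, the pairs $(S,a)$ in question form a null set.

The set of these triples is measurable. Indeed, $(H,z)\mapsto d_{K_H}(z)$ is an infimum of continuous functions, hence Borel. The conditions $z\in K_H$ and $u\in N^R_{K_H}(z)$ say that $d_{K_H}(z)=0$ and $d_{K_H}(z+u/R)=\|u\|/R$. Failure of Lemma 4(1) or (2) is a Borel condition on a sequence, since rational exponents suffice. Our set is thus the projection of a Borel subset of a Polish space, and such projections are Lebesgue measurable [18, Theorem 21.10]. By Fubini's theorem it is null. Let $\mathcal Z$ be its image, together with the data outside the range of the diffeomorphism.

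For $(A,b)\notin\mathcal Z$, apply Lemma 2. If $\lim E_k>0$, then (1) holds. If $E_k\to0$, then $w^k-y^k\to0$ and $d_C^2(x^k)=f(w^k)\to0$. $\square$

**Theorem 2** (Strong convergence). In the setting of Theorem 1, suppose that $\dim Q<3$. This holds for every closed $Q$ when $m\le2$. Then
$$\sum_k\|\omega^{k+1}-\omega^k\|<\infty.$$
The limit has the form $(y^*,y^*,\lambda^*)$. For every cluster point $x^*$ of $\{x^k\}$, the triple $(x^*,y^*,\lambda^*)$ is critical for (1.2):
$$Ax^*-b=y^*,\qquad\nabla d_C^2(x^*)=A^T\lambda^*,\qquad-\lambda^*\in N_Q^{\beta+\|G\|}(y^*).$$

*Proof.* Since $D=d-1<2$, Lemma 4(2) applies with $t=1$ and gives $\sum e_k<\infty$. By Lemma 2, $\{\omega^k\}$ has finite length and $w^k-y^k\to0$. Pass to the limit in (3.2), in (3.4), and in the identity $\nabla d_C^2(x^k)=A^T\nabla f(w^k)$ given by the $x$-step. $\square$

**Remark 3.** The sequence $\{y^k\}$ is bounded if $Q$ is compact. It is also bounded if $C$ is compact, since then $f$ is coercive and $f(y^k)\le E_1$.

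Theorem 2 cannot be obtained by showing that the KL property is generic. Take $m=n=1$, $C=\{0\}$ and $Q=\{0\}\cup\{1/j:j\ge1\}$. For all $A,b>0$, each $y=1/j$ gives a critical point of the augmented Lagrangian, with value $(b+1/j)^2/A^2$. These values decrease to the value at $y=0$, so the KL inequality fails there.

Lemma 4 also applies when both sets are non-convex. Consider the CQ algorithm

$$y^k\in P_Q(Ax^k-b),\qquad x^{k+1}\in P_C\big(x^k-\tau A^T(Ax^k-b-y^k)\big). \tag{3.9}$$

**Theorem 3** (Two non-convex sets). Let $C$ and $Q$ be closed. Suppose that $\dim C+\dim Q<m+2$, or that $m=n=2$. Then, for almost every $(A,b)$ and all $0<\tau<1/\|A\|^2$, every bounded sequence $\{x^k\}$ generated by (3.9) has finite length.

*Proof.* Take $(S,a)=(A,-b)$, $(\xi^k,z^k)=(x^{k+1},y^k)$, $e_k=\|x^{k+1}-x^k\|$ and $E_k=\|Ax^{k+1}-b-y^k\|^2$. The two projections give
$$u^k:=Ax^k-b-y^k\in N_Q^1(y^k),\qquad v^k:=\frac{x^k-x^{k+1}}\tau-A^Tu^k\in N_C^{1/\tau}(x^{k+1}).$$
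Since $r^k-u^k=A(x^{k+1}-x^k)$, conditions (D2) and (D3) hold. For $k\ge1$, comparing $x^{k+1}$ with $x^k\in C$ and $y^k$ with $y^{k-1}$ gives
$$E_k+(1/\tau-\|A\|^2)e_k^2\le\|u^k\|^2\le E_{k-1}.$$
This is (D1). Apply Lemma 4(2) with $t=1$, or Lemma 4(3). $\square$

## 4. Convergence rate analysis

The dimension of $Q$ takes over the role of the unknown KL exponent in the following two bounds. The first holds in every dimension.

**Theorem 4.** In the setting of Theorem 1, the following statements hold.

(1) For every $t>2(d-1)/(d+1)$,
$$\sum_k\|\omega^{k+1}-\omega^k\|^t<\infty,\qquad\#\{k:\|\omega^{k+1}-\omega^k\|>\varepsilon\}=O(\varepsilon^{-t}).$$

(2) If $d<3$, then for every $0<\alpha<(3-d)/2$, the limit $\omega^*$ satisfies
$$\|\omega^k-\omega^*\|\lesssim\big(d_C(x^k)+\|Ax^k-b-y^k\|\big)^\alpha\qquad(k\ge1).$$

The constants may depend on the data, the sequence and the exponent.

*Proof.* (1) We may assume $t<2$. With $D=d-1$, the hypothesis on $t$ is equivalent to $t-D(1-t/2)>0$. So Lemma 4(2) gives the summability, and the counting bound follows from it.

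(2) Lemma 4(2) with $t=1$ gives $\|\omega^k-\omega^*\|\lesssim\sum_{l>k}e_l\lesssim E_k^{\alpha/2}$. By (3.1), $\sqrt f$ is Lipschitz. Hence $\sqrt{E_k}\lesssim d_C(x^k)+\|w^k-y^k\|$. $\square$

Part (2) is informative when the residuals tend to zero: it converts the computable residual into a bound on the distance to the limit. Part (1) improves the exponent 2 to any exponent above $2-4/(m+1)$, for every closed $Q\subseteq\mathbb R^m$.

## 5. A counterexample in dimension three

We construct a set made of stacks of nearly horizontal segments, along which the iterates slide towards a half-space. They can slide far only on a segment whose slope nearly matches that of the half-space, and this slope depends on the data. We therefore insert forks that read its binary digits, one at each scale. This lets the iterates travel any distance inside an arbitrarily thin strip. We then wind the strips into a spiral.

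Throughout this section, fix $0<\varepsilon\le1/100$ and put $\kappa=10^{-8}\varepsilon$.

**Spirals.** Let $v_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$ and $\rho_j(u)=1+2^{-j}(2+u)$ for $u\in[0,1]$. The planar spiral $\pi_u$ is the path whose $j$th *leg*, for $j\ge1$, is
$$\{p:\langle p,v_j\rangle=\rho_j(u),\ -\rho_{j-1}(u)\le\langle p,v_{j+1}\rangle\le\rho_{j+1}(u)\},$$
traversed in the direction $v_{j+1}$. The legs accumulate on the boundary $\Sigma$ of $[-1,1]^2$. If $p$ is on leg $j$ of $\pi_u$ and $p'$ is on leg $j'$ of $\pi_{u'}$, then

$$\|p-p'\|\ge2^{-j-1}|u-u'|,\qquad\text{and}\qquad\|p-p'\|\ge2^{-j}\ \text{ if }|j-j'|\ge2. \tag{5.1}$$

For $|j-j'|\le1$, compare the two coordinates. For $j'\ge j+2$, use $\langle p',v_j\rangle\le\rho_{j+4}(1)$; the case $j\ge j'+2$ is symmetric. The same argument gives $d_\Sigma(p)\ge2^{-j}$.

**Blocks.** A block $B$ has an index $j$, an interval $J\subseteq[0,1]$ with midpoint $u$, called its *lane*, and an origin $o$ on leg $j$ of $\pi_u$. Its *scale* is $\sigma=2^{-j}|J|/16$. Write
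$$[\xi_1,\xi_2]=o+\sigma(\xi_1v_{j+1}+\xi_2v_j).$$
The block consists of seven edges:

- a *stem* from $[0,0]$ to $[10,0]$;
- a *riser* from $[10,0]$ to the *fork* $[10,1]$;
- a *test edge* from $[9,1]$ to $[11,1]$;
- an upper *connector* from $[9,1]$ to $[9,4]$, and a lower one from $[11,1]$ to $[11,-4]$;
- an upper *track* starting at $[9,4]$, and a lower one starting at $[11,-4]$, both in the direction $v_{j+1}$.

The ends of the two tracks are the origins of two children, whose lanes are the upper and lower halves of $J$.

Each block also carries a length $\ell$ and an interval $I=(c-\eta,c+\eta)$. A block whose origin is the first point of its leg is *initial*; for it we set $\ell=12\sigma$ and $I=(-\kappa,\kappa)$. The root is the initial block with $j=1$ and $J=[0,1]$. Let $\Lambda$ be the distance from $o$ to the end of its leg. The children are defined as follows.

- If $\Lambda>3\ell$, the tracks end at $[\ell/\sigma,\pm4]$. The children have index $j$ and inherit $\ell$. The upper child gets the interval $(c,c+\eta)$, and the lower child gets $(c-\eta,c)$.
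- If $\Lambda\le3\ell$, the block is *final*. Its tracks run to the ends of leg $j$ of $\pi_{u\pm|J|/4}$, and its children are initial blocks of index $j+1$.

A child has scale $\sigma/2$ or $\sigma/4$. By induction,

$$\ell\ge12\sigma,\qquad\eta\ell=12\kappa\sigma. \tag{5.2}$$

An initial block has $\Lambda>2>3\ell$. Passing to a child of the same index lowers $\Lambda$ by $\ell\pm2\sigma$. Hence there are finitely many blocks of each index, and always $\Lambda\ge22\sigma$. Each track has length between $\sigma$ and $4\ell$.

A point $[\xi_1,\xi_2]$ of $B$ lies on leg $j$ of $\pi_{u'}$, where $u'=u+\xi_2|J|/16$. Indeed, that leg begins at some $\xi_1\le-2\xi_2$ and ends at $\xi_1=\Lambda/\sigma+\xi_2/2$. Thus $B$ uses only the middle half of its lane, and its descendants stay in its lane.

**Lemma 5.** An edge of a block $B$ of scale $\sigma$ is at distance at least $\sigma$ from $\Sigma$, and from every edge to which it is not joined in the construction. In particular, the union $T$ of all blocks is a tree.

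*Proof.* For two edges of $B$, read this off the coordinates. For $\Sigma$, use $d_\Sigma\ge2^{-j}$. If another block is neither an ancestor nor a descendant of $B$, the two lanes have disjoint interiors. Then (5.1) gives a distance of at least $2^{-j-1}|J|/4=2\sigma$.

Ancestors have larger scale, so it remains to consider descendants of $B$. Those of index at least $j+2$ are covered by (5.1).

Descendants of index $j$ exist only if $B$ is not final. The stems of the two children prolong the tracks, in the region $\xi_1\ge\ell/\sigma\ge12$. All their other edges, and all later blocks of index $j$, lie in $\xi_1\ge\ell/\sigma+4$. This gives the claim for index $j$.

Descendants of index $j+1$ lie in $\xi_1\ge\Lambda/\sigma-4$. This region is at distance at least $\sigma$ from all edges of $B$, except the tracks of a final block. Consider such a track. The other child and its descendants are at distance at least $2\sigma$ from it, by (5.1). Its own child and the further descendants of index $j+1$ are at distance at least $9\sigma/4$ from its line, apart from the stem joined to it. $\square$

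**Heights.** Define a continuous function $\phi$ on $T$ that is affine on each edge and vanishes at the origin $o_0$ of the root. Its slopes are:

- $-\kappa$ on stems, risers and connectors, directed away from the root;
- $-c$ on the test edge, in the direction $v_{j+1}$;
- $-(c+\eta)$ on both tracks, in the direction $v_{j+1}$.

All slopes have modulus at most $\kappa$. Give a block of scale $\sigma$ the *spacing* $r_B=10^{-4}\sigma$, and let $r_0$ be the spacing of the root. Define
$$F=(\Sigma\times\mathbb R)\cup\bigcup_B\{(p,t):p\in B,\ t-\phi(p)\in r_B\mathbb Z\}\subset\mathbb R^3.$$
The blocks accumulate only on $\Sigma$, so $F$ is closed. Note that the lattice $r_B\mathbb Z$ of a child contains that of its parent.

**Lemma 6.** Let $\nu=(\zeta,1)$, where $\zeta\in(-\kappa,\kappa)^2$ and neither coordinate of $\zeta/\kappa$ is a dyadic rational. Let $g(y)=\langle\nu,y\rangle-h$ and $y^0=(o_0,0)$, and suppose that $r_0/10\le\varepsilon g(y^0)\le4r_0$. Suppose that

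$$y^{k+1}\in P_F(y^k-\tau_k\nu),\qquad\varepsilon g(y^k)\le\tau_k\le2\varepsilon g(y^k). \tag{5.3}$$

Then $\{y^k\}$ is bounded, and its set of cluster points is $\{(p,t):p\in\Sigma,\ g(p,t)=0\}$.

*Proof.* Write $y^k=(p^k,t^k)$ and $g_k=g(y^k)$. Comparing $y^{k+1}$ with $y^k$ in (5.3) gives, inductively, $g_k>0$ and

$$\|y^{k+1}-y^k\|^2\le2\tau_k(g_k-g_{k+1}),\qquad\|y^{k+1}-y^k\|\le3\tau_k,\qquad0\le g_k-g_{k+1}\le5\varepsilon g_k. \tag{5.4}$$

Put $\psi(p)=\phi(p)+\langle\zeta,p\rangle$. While $p^k\in T$, put $\theta_k=t^k-\phi(p^k)$, so that $g_k=\theta_k+\psi(p^k)-h$. Call a step a *slide* if $\theta_{k+1}=\theta_k$, and a *drop* otherwise.

Let $B$ be a block, with spacing $r=r_B$. We say that the sequence *enters* $B$ at time $k$ if $p^k$ is on the stem within $\sigma$ of $o$, and

$$\langle\zeta,v_{j+1}\rangle\in I,\qquad r/10\le\varepsilon g_k\le4r. \tag{5.5}$$

It enters the root at time 0. We show that, after entering $B$, it enters a child of $B$.

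*Step 1: the route.* On the test edge, $\psi$ has slope $\langle\zeta,v_{j+1}\rangle-c\ne0$. Choose the upper child if this slope is positive, and the lower child otherwise. The chosen child satisfies the first condition in (5.5). Let $\Gamma$ be the path in $B$ from $o$ to the origin $o'$ of that child. Then $\psi$ has negative slope along all of $\Gamma$, and along the stem of the child.

Attach to $\Gamma$ two *spurs* of length $\sigma/2$. One goes from the fork along the unused half of the test edge. The other goes from $o$ back along the parent's track, and is omitted for the root. On each spur, $\psi$ strictly increases away from $\Gamma$. Let $W$ be the union of $\Gamma$ and the spurs.

On the track in $\Gamma$, the slope of $\psi$ has modulus at most $2\eta$. The rest of $W$ has length at most $18\sigma$, with slopes of modulus at most $2\kappa$. By (5.2), the oscillation of $\psi$ on $W$ is at most

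$$8\eta\ell+36\kappa\sigma=132\kappa\sigma\le r/2. \tag{5.6}$$

*Step 2: single steps.* From the time of entry on, $\tau_k\le8r$, so every step has length at most $24r<\sigma/100$. By Lemma 5, a step from $W$ ends on the same edge or on one joined to it. Joined edges are perpendicular or collinear, so
$$|\phi(p^{k+1})-\phi(p^k)|\le2\kappa\|p^{k+1}-p^k\|.$$

Suppose that the point $y'=(p^k,\phi(p^k)+\theta_{k+1})$ belongs to $F$. This holds for every slide. It also holds for a step from $B$ that does not reach a child, and for a step within the parent's track that avoids $o$. We claim that then

$$\|p^{k+1}-p^k\|\le12\kappa\tau_k\le100\kappa r. \tag{5.7}$$

Indeed, let $z=y^k-\tau_k\nu$. From $\|y^{k+1}-z\|\le\|y'-z\|$ we get
$$\|y^{k+1}-y'\|^2\le2|\langle y'-z,\,y^{k+1}-y'\rangle|.$$
The horizontal part of $y'-z$ has norm at most $2\kappa\tau_k$, and its vertical part has modulus at most $2\tau_k$. The vertical part of $y^{k+1}-y'$ has modulus at most $2\kappa\|p^{k+1}-p^k\|$. So the right side is at most $12\kappa\tau_k\|p^{k+1}-p^k\|$, which proves (5.7).

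As long as the sequence stays in $W\setminus\{o'\}$, we have $\theta_k\in r\mathbb Z$. By (5.6) and the monotonicity of $g_k$, each drop then lowers $g_k$ by at least $r/2$. Hence there are at most $8/\varepsilon$ such drops. By (5.4), each of them starts with $\varepsilon g_k\ge r/10$.

*Step 3: the sequence stays in $W$ until it reaches the chosen child.* By Lemma 5, it could otherwise leave $W$ only through the far end of a spur. An excursion onto a spur starts within $24r$ of $\Gamma$. During the excursion, slides do not increase $\psi$, so they do not move away from $\Gamma$. By (5.7), drops move away by at most $(8/\varepsilon)\cdot100\kappa r<r$ in total. Thus the excursion stays within $25r<\sigma/4$ of $\Gamma$, and it cannot leave the spur at the far end.

*Step 4: the child is reached.* Until then, Step 2, (5.4) and (5.6) give

$$\varepsilon g_k\ge0.95\cdot\frac r{10}-\frac{\varepsilon r}2\ge0.09r. \tag{5.8}$$

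To see this, start from the last drop, or from the time of entry if there has been no drop.

Suppose that the child is never reached. By (5.4), the steps tend to zero. Along a subsequence, $y^k\to y^*=(p^*,t^*)$ with $p^*\in W$, and $\tau_k\to\tau^*>0$. Then $y^*\in P_F(y^*-\tau^*\nu)$. But from $p^*$ there is a segment of $T$, leading towards $o'$ or along the child's stem, on which $\psi$ has negative slope. The lattices do not become coarser along it. So it lifts to a segment in $F$ starting at $y^*$, on which $g$ has negative slope. This contradicts the projection property.

*Step 5: the child is entered.* Let $r'\in\{r/2,r/4\}$ be the spacing of the child. The first point in the child lies on its stem, within $24r\le96r'$ of $o'$. By (5.8) and (5.4), at that time $\varepsilon g_k\ge0.085r\ge r'/10$.

It remains to prove the upper bound in (5.5). After its last visit to the parent, the sequence travels at least $10\sigma$ within $B$, by steps obeying (5.7). This takes more than $8/\varepsilon$ steps, so one of them is a slide. By (5.7), that slide has length at most $\tau_k/10$. Hence $d_F(z)\ge0.9\tau_k$ for its target $z=y^k-\tau_k\nu$.

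On the other hand, the vertical line through $y^k$ contains a point of $F$ within $2\kappa\tau_k+r/2$ of $z$. Therefore $\tau_k\le r$. From that step on, $\varepsilon g_k\le r\le4r'$, so the sequence enters the child.

By induction, the sequence passes through an infinite chain of blocks. Their spacings tend to zero, so $g_k\to0$ and the steps tend to zero. For each $j$, the points $p^k$ traverse leg $j$ of the family of spirals from end to end. Hence the cluster set of $\{p^k\}$ is $\Sigma$. Finally, $t^k=h+g_k-\langle\zeta,p^k\rangle$, which gives the statement. $\square$

All sequences in Lemma 6 stay in one ball, depending only on $\varepsilon$. Intersecting $F$ with a larger ball does not change their projections. So we may and do replace $F$ by a compact set.

**Theorem 5** (Sharpness). Let $n\ge m\ge3$, $(\gamma,s)=(0,1)$, $\beta>0$ and $G=(\chi-1)\beta I$, where $\chi\ge1$. Let
$$C=\{x\in\mathbb R^n:x_3\le0,\ x_i=0\text{ for }i>m\}.$$
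There are a compact set $Q\subset\mathbb R^3\times\{0\}\subseteq\mathbb R^m$ and a non-empty open set $\mathcal O$ of data satisfying Assumption 1, with the following property. For almost every $(A,b)\in\mathcal O$, there is an initial point from which Algorithm 1 does not converge, however the minimizers are chosen. The cluster points of $\{y^k\}$ form the boundary of a parallelogram contained in $Q\cap(AC-b)$, in the sense that every point of this boundary lies in that intersection.

*Proof.* Choose $\varepsilon$ with $2\varepsilon\chi\le\min\{1/100,1/\beta_0\}$, and let $Q=F\times\{0\}$. Take $A$ close to $\varrho[\,I\ \ 0\,]$, where $2/(\beta\varrho^2)=1.5\,\varepsilon\chi$. Then Assumption 1 holds.

The set $AC-b$ is a half-space $\{g\le0\}$. Here $g(w)=\langle\tilde\nu,w\rangle-h$, and $\tilde\nu=(\zeta,1,\nu')$ is close to the third unit vector. With $g_+=\max\{g,0\}$,
$$f=\frac{g_+^2}{\|A^T\tilde\nu\|^2},\qquad\nabla f=\beta\varepsilon_1g_+\tilde\nu,\qquad\varepsilon_1=\frac2{\beta\|A^T\tilde\nu\|^2}.$$
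Let $y^0=(o_0,0,\dots,0)$. Choose the open set $\mathcal O$ so that, in addition,
$$\zeta\in(-\kappa,\kappa)^2,\quad\|\tilde\nu\|<1.01,\quad1.4\,\varepsilon<\varepsilon_1/\chi<1.6\,\varepsilon,\quad r_0/10<\varepsilon g(y^0)<4r_0.$$
The last condition can be met by varying $b$. The map $(A,b)\mapsto\zeta$ is a submersion, so the condition on dyadic rationals in Lemma 6 excludes only a null set.

Start from $w^0=y^0$ and $\lambda^0=\nabla f(y^0)$. Put $g_k=g(y^k)$, $\mu_k=g_+(w^k)$ and $\mu_{-1}=\mu_0$. Since $\gamma=0$ and $s=1$,
$$\lambda^k=\beta\varepsilon_1\mu_k\tilde\nu,\qquad w^k-y^k=\varepsilon_1(\mu_{k-1}-\mu_k)\tilde\nu.$$
Hence the $y$-step is
$$y^{k+1}\in P_Q(y^k-\tau_k\tilde\nu),\qquad\tau_k=\frac{\varepsilon_1}\chi(2\mu_k-\mu_{k-1}).$$
The component $\nu'$ does not affect this projection. Moreover, whenever $g_{k+1}>0$,
$$\mu_{k+1}=\frac{g_{k+1}+\varepsilon'\mu_k}{1+\varepsilon'},\qquad\varepsilon'=\varepsilon_1\|\tilde\nu\|^2\le0.01.$$

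We claim that

$$0<g_k\le\mu_k\le1.01g_k,\qquad\mu_k\le\mu_{k-1}\le1.1\mu_k. \tag{5.9}$$

This holds for $k=0$. If it holds for $k$, then $\varepsilon g_k\le\tau_k\le2\varepsilon g_k$. So (5.4) gives $0.95g_k\le g_{k+1}\le g_k$, and thus $g_{k+1}\le\mu_k\le1.1g_{k+1}$. The formula for $\mu_{k+1}$ now yields (5.9) for $k+1$.

Therefore (5.3) holds for all $k$. By Lemma 6, the cluster set is the boundary of a parallelogram in the plane $g=0$. This boundary lies in $Q\cap(AC-b)$. $\square$

**Corollary 1.**

(1) The conclusion of Theorem 2 holds for every closed convex $C\subseteq\mathbb R^n$ and every closed $Q\subseteq\mathbb R^m$ if and only if $m\le2$. For every $n\ge m\ge3$, the hypothesis $\dim Q<3$ cannot be weakened to $\dim Q\le3$.

(2) The conclusion of Theorem 3 holds for every pair of closed sets $C,Q\subseteq\mathbb R^n$ if and only if $n\le2$.

*Proof.* (1) Combine Theorems 2 and 5. The set in Theorem 5 has dimension at most 3, by Remark 1.

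(2) For $n\le2$, use Theorem 3. For $n\ge3$, take $C=F\times\{0\}$, $Q=\{y:y_3\le0\}$ and $\tau=1.5\,\varepsilon$. For $A$ close to $I$, we have $\tau\|A\|^2<1$. Write the third row of $A$ as $\varrho\,(\zeta,1,\nu')$, and put $h=b_3/\varrho$. Then (3.9) becomes (5.3), with $\tau_k=\tau\varrho^2g(x^k)$. So Lemma 6 applies for almost all data in a non-empty open set. $\square$

## 6. Conclusions

For data in general position, a bound on the dimension of $Q$ can replace the KL property in the convergence theory of PSRADMM. Under Assumption 1, bounded sequences $(Ax^k,y^k,\lambda^k)$ have finite length for almost all data when $\dim Q<3$. In dimension three, non-convergence can occur on a set of data of positive measure. For the CQ algorithm with two arbitrary closed sets in the same space, the plane is the last dimension in which generic convergence is guaranteed.

Three limitations remain. The exponents in Theorem 4 are shown to be optimal only at the threshold $d=3$, where $t>1$ cannot be replaced by $t=1$. The counterexample uses the classical step sizes $(\gamma,s)=(0,1)$. Finally, Theorem 3 requires $\tau\|A\|^2<1$, so it does not cover unrelaxed alternating projections between two non-convex sets.
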